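# On the Reliability Function of the Single Source Multiple Relay Single Destination Mesh Network at Finite Relay Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Ong and Motani showed that, as the relay powers grow, the capacity of a Gaussian mesh network with one source and one destination tends to that of a receiver holding every receive antenna. We ask when finite relay power attains the error exponent of that receiver exactly. We assume that at least two nodes hear the source, and that each relay is heard by the other relays and the destination.

Suppose first that each relay has a fixed energy per block. We prove that no finite power suffices at any rate from Shannon's critical rate up to, but excluding, the limiting capacity. If the destination does not hear the source, finite power suffices at every positive rate below the critical rate, so the threshold is sharp. With a direct link, finite power suffices below the critical rate if the link is weak enough or the rate is low enough.

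If only the expected relay energy is limited, finite power suffices at every positive rate below the limiting capacity, with or without a direct link. In all cases the required power depends on the rate. The equalities hold even where the reliability function of the Gaussian channel is unknown.

## 1 Introduction

A wireless transmission is usually overheard by several nodes, and a network gains when they pool what they hear. This gain is hard to quantify. The relay channel bounds of Cover and El Gamal [2], and their extensions to several relays [3], meet only in special cases.

Mesh networks are a favourable setting because their relays are line-powered routers. Ong and Motani [1] studied the Gaussian single source multiple relay single destination (SSMRSD) mesh network. They proved that, as the relay power $P$ tends to infinity, compress-and-forward approaches the capacity $C$ of one receiver that owns every receive antenna. We call this benchmark *full cooperation*. The limit cannot in general be replaced by an equality at finite $P$. Indeed, for one relay with nonzero gains, El Gamal, Gohari and Nair [4] proved that the cut-set bound is never tight.

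At a rate $R<C$, performance is measured by the reliability function, the best exponent with which the error probability decays in the block length. We ask when finite relay power gives exactly the reliability function of full cooperation. The answer depends on the way power is counted, and on whether $R$ is below the critical rate $R_c$ of the full-cooperation channel.

The idea is that finite-rate quantization preserves all log-likelihoods up to a small margin. Any loss therefore comes from close contests between codewords. Below $R_c$, the contests that matter involve boundedly many codewords, whose likelihoods the relays can send almost exactly. At every rate below $C$, these contests also come with unusually low received energy. A relay can detect that rare event, and can spend heavily on it if only its mean energy is limited.

Under the connectivity assumptions of Section 2, we prove the following.

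1. With a fixed relay energy per block and $R_c\le R<C$, the exponent falls short of full cooperation by at least $c/(1+P)^2$. With a direct link it falls short by at least $c/(1+P)$. This covers all codes, including those in which relays interact (Theorem 1).
2. With the same constraint, no direct link and $0<R<C$, some finite power attains the full-cooperation exponent **if and only if $R<R_c$** (Theorem 2).
3. With a constraint on expected relay energy, each $0<R<C$ has a finite power that attains the full-cooperation exponent (Theorem 3).
4. With a fixed energy per block and a direct link, finite power still suffices for $R<R_c$ if the link is weak enough or $R$ is small enough (Theorem 4).

Our question is the error exponent version of Cover's problem [5]. The Gaussian capacity version was solved by Wu, Barnes and Özgür [6], and later capacity bounds include [4], [7], [8]. For error exponents, Bradford and Laneman [9] and Tan [10] analysed block-Markov schemes. Tan also obtained an upper bound for discrete channels by applying the cut-set bound to a test channel. We use the same change of measure, but prove that the broadcast cut of our test network cannot be reached. That step uses the information-constrained coupling idea of Bai, Wu and Özgür [7], the conditional independence behind dependence balance [11], and triangular transport as in [12].

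Our list lemma is related to work on tightness of the union bound [13], [14], and to the known gain of list decoding for random codes [15]. Spending large power on rare events is familiar from channels with feedback [16]. Fong and Tan [17] exploit expected power constraints on the degraded relay channel.

Section 2 gives the model and Section 3 proves two tools. Section 4 derives the upper bound, and Section 5 prepares the coding schemes. Section 6 combines them. Section 7 treats the direct link and the growth of the required power, and Section 8 concludes. Two proofs are in the appendices.

## 2 Channel Model

Node 1 is the source, node $T$ is the destination, and $\mathcal R=\{2,\dots,T-1\}$ is the set of full-duplex relays. After scaling, node $j\in\{2,\dots,T\}$ receives at time $t$

$$Y_{j,t}=w_jX_t+\sum_{i\in\mathcal R\setminus\{j\}}g_{ij}X_{i,t}+Z_{j,t}. \tag{1}$$

The noises are independent standard Gaussians, $w_j\ge0$, and $\sum_jw_j^2=1$. The source has power $s>0$. In the notation of [1],

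$$s=\sum_j\frac{\lambda_{1j}P_1}{N_j},\qquad w_j^2=\frac{\lambda_{1j}P_1}{sN_j},\qquad g_{ij}^2=\frac{\lambda_{ij}}{N_j}.$$

**Throughout, all $g_{ij}$ are positive and at least two $w_j$ are positive.** There is a *direct link* if $w_T>0$.

A code of length $n$ maps a uniform message $M$ to a codeword $X$ with $\|X\|^2\le ns$. Each relay symbol is a function of that relay's earlier received symbols. The destination decodes at time $n$, so forwarding time counts toward the length. We consider two constraints on each relay:

- **Block constraint:** $\|X_i\|^2\le nP$ for every received sequence.
- **Average constraint:** $\mathbb E\|X_i\|^2\le nP$.

Rates are in nats. An exponent $E$ is achievable at rate $R$ if, along some sequence of lengths, there are codes with at least $e^{nR-o(n)}$ messages and error probability at most $e^{-nE+o(n)}$. Let $E_{\rm b}(R,P)$ and $E_{\rm a}(R,P)$ be the suprema under the two constraints.

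Define

$$V_j=w_jX+Z_j,\qquad S=\sum_{j=2}^Tw_jV_j .$$

Then $S-X$ is standard Gaussian. By induction on time, every received signal is a function of $V=(V_2,\dots,V_T)$. Moreover, $S$ is a sufficient statistic of $V$ for $M$. Hence

$$E_{\rm b}(R,P)\le E_{\rm a}(R,P)\le E_\infty(R), \tag{2}$$

where $E_\infty$ is the reliability function of the Gaussian channel $X\to S$. Its capacity $C=\frac12\ln(1+s)$ is the limit found in [1].

For $a\in[0,1]$ put

$$v(a)=1+a(1-a)s,\qquad r(a)=\tfrac12\ln\frac{1+as}{v(a)} .$$

The function $r$ increases from $0$ to $C$. The sphere-packing exponent and its slope are

$$E_{\rm sp}(r(a))=\tfrac12\big[(1-a)s-\ln v(a)\big],\qquad E_{\rm sp}'(r(a))=1-\frac{v(a)}a .$$

We set $E_{\rm sp}=0$ above $C$. Let $a_c\in(0,1)$ solve $v(a)=2a$. On $[0,1]$, we have $v(a)\le2a$ exactly when $a\ge a_c$. Put

$$R_c=r(a_c)=\tfrac12\ln\frac{2+s+\sqrt{s^2+4}}4,\qquad E_c=E_{\rm sp}(R_c).$$

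We use the following results of Shannon [18]; see also [14, §1]:

$$E_\infty(R)=E_{\rm sp}(R)\ \text{ on }[R_c,C],\qquad E_\infty(R)\ge E_c+R_c-R\ \text{ on }(0,R_c]. \tag{3}$$

Also $E_\infty(R)\le s/4$, and $E_\infty(R)\to s/4$ as $R\downarrow0$.

## 3 Two Transport Inequalities

In this section, random vectors lie in $\mathbb R^n$ and have finite second moments and finite conditional differential entropies. Write

$$\sigma(U|\Omega)=\frac{e^{h(U|\Omega)/n}}{\sqrt{2\pi e}} .$$

Let $\mathsf D(U|\Omega)$ be the mean divergence of the conditional law of $U$ from the standard Gaussian law. Thus

$$\mathsf D(U|\Omega)=\tfrac12\big(\mathbb E\|U\|^2-n\big)-n\ln\sigma(U|\Omega). \tag{4}$$

Talagrand's inequality [19] gives a standard Gaussian $G$, independent of $\Omega$ and coupled to $U$, with

$$\mathbb E\|U-G\|^2\le2\,\mathsf D(U|\Omega). \tag{5}$$

Let $F_i$ be the distribution function of $U_i$ given $(U_1,\dots,U_{i-1},\Omega)$, and let $\Phi$ be the standard normal distribution function. The Knothe map $K_i=\Phi^{-1}(F_i(U_i))$ is triangular, and $K$ is standard Gaussian given $\Omega$. Each $K_i$ is nondecreasing and locally absolutely continuous in $U_i$ on the interval where it is finite. Its derivative is the conditional density divided by the normal density at $K_i$. Therefore

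$$\frac1n\sum_i\mathbb E\ln\partial_iK_i=-\ln\sigma(U|\Omega). \tag{6}$$

**Lemma 1.** *Let $\Omega,\Omega'$ take finitely many values, and let $K$ be the Knothe map of $U$ given $\Omega$. For $t>0$,*

$$\sigma(U+tK|\Omega,\Omega')\ge\sigma(U|\Omega,\Omega')\Big(1+\frac t{\sigma(U|\Omega)}\Big).$$

*Proof.* The triangular map $U\mapsto U+tK$ is injective. It raises the entropy given $(\Omega,\Omega')$ by $\sum_i\mathbb E\ln(1+t\,\partial_iK_i)$. Apply Jensen's inequality to the convex function $x\mapsto\ln(1+te^x)$, and use (6). ∎

**Lemma 2.** *Under $\mathbb P$, let $U,U'$ be independent given $\Omega$, with positive conditional densities. For $0<\rho<1$ there is a law $\mathbb P'$ that preserves the laws of $(\Omega,U)$ and $(\Omega,U')$ and satisfies*

$$D(\mathbb P'\|\mathbb P)\le-\frac n2\ln(1-\rho^2),\qquad \mathbb E'\langle U,U'\rangle-\mathbb E\langle U,U'\rangle\ge n\rho\,\sigma(U|\Omega)\,\sigma(U'|\Omega).$$

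*Proof.* Independently of $\Omega$, take i.i.d. pairs $(G_i,G_i')$ of standard Gaussians with correlation $\rho$. Generate $U$ from $G$ by the inverse Knothe map in the order $1,\dots,n$. Generate $U'$ from $G'$ in the reverse order. The two marginals are as required, and $\rho=0$ gives $\mathbb P$. Data processing gives the divergence bound.

Fix $i$ and condition on $(\Omega,G_{<i},G'_{>i})$. This triple is independent of $(G_i,G_i')$, and its law does not depend on $\rho$. Now $U_i=f_i(G_i)$ and $U_i'=g_i(G_i')$, with $f_i,g_i$ increasing and locally absolutely continuous.

The derivative of the bivariate normal distribution function with respect to the correlation is its density. Hoeffding's covariance formula therefore gives

$$\mathbb E_\rho[f_ig_i]-\mathbb E_0[f_ig_i]=\int_0^\rho\mathbb E_u[f_i'g_i']\,du,$$

where the subscript denotes the correlation. Average over the conditioning and over $i$. By Jensen's inequality and (6), the averaged integrand is at least

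$$\exp\Big(\frac1n\sum_i\mathbb E[\ln f_i'+\ln g_i']\Big)=\sigma(U|\Omega)\,\sigma(U'|\Omega).\qquad∎$$

## 4 Reliability Upper Bounds

### 4.1 A Test Network

Fix $a\in(0,1]$. The *test network* replaces $X$ by $aX+Z_0$ in (1), and hence in $V$ and $S$. Here $Z_0\sim\mathcal N(0,(v(a)-1)I)$ is independent of the message and the other noises. Given $X$, we now have $S\sim\mathcal N(aX,v(a)I)$. The broadcast cut has value $r(a)$.

For a node $k$ with $w_k>0$, put

$$\alpha_k=\Big(\sum_{i\in\mathcal R\setminus\{k\}}g_{ik}\Big)^2,\qquad \beta_k=\sum_{j\ne k}g_{kj}^2\quad(k\in\mathcal R),\qquad\beta_T=0,$$

$$\theta_k=\frac{w_k\sqrt{1-w_k^2}}{2\sqrt{(1+2\alpha_kP)(1+2\beta_kP)}},\qquad \kappa=\frac1{v(a)}-\frac1{1+as}=\frac{e^{2r(a)}-1}{1+as}.$$

**Proposition 1.** *Suppose that codes of rate $R$, run on the test network, have vanishing error probability and expected energy at most $nP$ at each relay. Then $R\le r(a)-\kappa^2\theta_k^2/4$.*

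*Proof.* **Separating node $k$.** For $j=2,\dots,T$, split $Z_j=Z_j'+Z_j''$ into independent Gaussians of variance $1/2$. Define

$$\Pi_k=\sum_{i\in\mathcal R\setminus\{k\}}g_{ik}X_i+Z_k'',\qquad \Pi_j=g_{kj}X_k+Z_j''\quad(j\ne k).$$

The term $g_{kj}X_k$ is absent when $k=T$. Put $\Omega=(M,Z_0,\Pi)$ and $Z'_{-k}=(Z_j')_{j\ne k}$.

Given $\Omega$, the signals sent and received by node $k$ are causal functions of $Z_k'$. Those of the other nodes are causal functions of $Z'_{-k}$. Thus $Z_j''$, for $j\ne k$, is a function of $(\Omega,Z_k')$, while $Z_k''$ is a function of $(\Omega,Z_{-k}')$.

Given $(M,Z_0)$, the map $(Z',Z'')\mapsto(Z',\Pi)$ adds to each symbol a function of earlier symbols, so it preserves volume. The density of $(Z',\Pi)$ is therefore the product of the Gaussian densities of all the $Z_j'$ and $Z_j''$. Given $\Omega$, this product splits into a function of $Z_k'$ and a function of $Z'_{-k}$. Hence these two variables are conditionally independent, with positive densities.

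Set

$$U=w_kZ_k'+\sum_{j\ne k}w_jZ_j'',\qquad U'=\xi+w_kZ_k'',\qquad\text{where }\xi=\sum_{j\ne k}w_jZ_j'.$$

Then $S=aX+Z_0+U+U'$. Given $\Omega$, the vector $U$ depends only on $Z_k'$, and $U'$ only on $Z_{-k}'$.

**The remaining entropy.** At each time, $Z''$ is independent of the current relay inputs. Gaussian maximum entropy and Jensen's inequality give

$$I(Z';\Omega)\le h(\Pi)-h(Z'')\le\frac n2\ln\big[(1+2\alpha_kP)(1+2\beta_kP)\big].$$

Let $\zeta$ collect the components of $Z_{-k}'$ orthogonal to the direction $(w_j)_{j\ne k}$. Given $(\Omega,\zeta)$, the map $(w_kZ_k',\xi)\mapsto(U,U')$ again only adds functions of earlier symbols. So $U,U'$ have positive conditional densities, and

$$h(U|\Omega)+h(U'|\Omega)\ge h(w_kZ_k',\xi\,|\,\Omega,\zeta)\ge h(w_kZ_k')+h(\xi)-I(Z';\Omega).$$

This shows that $\sigma(U|\Omega)\sigma(U'|\Omega)\ge\theta_k$.

**Changing the coupling.** Apply Lemma 2, and let $\Lambda(\Omega,U,U')$ be the resulting density ratio. Define $\mathbb P'$ on all variables by $d\mathbb P'=\Lambda\,d\mathbb P$. Conditional independence and preservation of the marginals give

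$$\mathbb E[\Lambda\,|\,\Omega,Z_k']=\mathbb E[\Lambda\,|\,\Omega,Z_{-k}']=1 .$$

The pair $(M,Y_T)$ is a function of one of these two collections, so its law is unchanged. In particular the error probability still vanishes. Since $\mathbb P'\ll\mathbb P$, the decision is still the same function of $V$.

Let $Q$ be the law of $V$ under which $S\sim\mathcal N(0,(1+as)I)$ and the orthogonal components are independent standard Gaussians. Then

$$\imath:=\ln\frac{d\mathbb P_{V|M}}{dQ}=nr(a)-\frac{\|S-aX\|^2}{2v(a)}+\frac{\|S\|^2}{2(1+as)},\qquad\mathbb E\,\imath\le nr(a).$$

The only term of $\imath$ that involves both $U$ and $U'$ is $-\kappa\langle U,U'\rangle$. Fano's inequality under $\mathbb P'$ now yields

$$nR-o(n)\le I_{\mathbb P'}(M;V)\le D(\mathbb P'\|\mathbb P)+\mathbb E'\imath\le n\Big[r(a)-\kappa\rho\theta_k-\tfrac12\ln(1-\rho^2)\Big].$$

Take $\rho=\kappa\theta_k/2\le1/8$, and use $-\frac12\ln(1-\rho^2)\le\rho^2$. ∎

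### 4.2 The SSMRSD Mesh Network

Take codes of rate $R$ that obey the block constraint and achieve an exponent $E>E_{\rm sp}(r(a))$. Consider the log-likelihood ratio between the test law and the true law of $V$, given a codeword $x$. Under the test law it has variance $O(n)$ and mean

$$\tfrac12\big[(1-a)^2\|x\|^2+n(v(a)-1-\ln v(a))\big]\le nE_{\rm sp}(r(a)).$$

By Chebyshev's inequality, for every $\epsilon>0$ the error probability in the test network is at most

$$e^{n(E_{\rm sp}(r(a))+\epsilon-E)+o(n)}+o(1).$$

It therefore vanishes. The block constraint holds for every received sequence, so it also holds in the test network, and Proposition 1 applies.

If $r(a)\ge R$, then $\kappa\ge(e^{2R}-1)/(1+s)$. The proposition then forces $r(a)\ge R+\Delta$, where

$$\Delta=\max_{k:\,w_k>0}\Big(\frac{(e^{2R}-1)\,\theta_k}{2(1+s)}\Big)^2>0 .$$

Thus $E_{\rm b}(R,P)\le E_{\rm sp}(r(a))$ whenever $R\le r(a)<R+\Delta$. The function $E_{\rm sp}$ is continuous and has negative slope below $C$. Together with (3), this proves our first theorem.

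**Theorem 1.** *For $0<R<C$ and every finite $P$,*

$$E_{\rm b}(R,P)\le E_{\rm sp}(R+\Delta).$$

*In particular, for $R_c\le R<C$ there is $c>0$, independent of $P$, such that*

$$E_\infty(R)-E_{\rm b}(R,P)\ge\begin{cases}c/(1+P),&w_T>0,\\ c/(1+P)^2,&w_T=0.\end{cases}$$

## 5 Achievable Exponents

### 5.1 The Point-to-Point Channel

Fix $0<R<C$ and write $E=E_\infty(R)>0$. We fix a sequence of codebooks $\mathcal C$, depending only on $(s,R)$, with $|\mathcal C|=e^{nR+o(n)}$. We may require the following, uniformly over $x\in\mathcal C$.

- **(C1)** $\|x\|^2=ns$.
- **(C2)** For a standard Gaussian $Z$, the probability that $x+Z$ is at least as close to another codeword as to $x$ is at most $e^{-nE+o(n)}$.
- **(C3)** For every $\ell$, the last $\ell$ symbols of $x$ have energy at most $\ell s+o(n)$.

Indeed, a diagonal argument gives codes that attain $E$. Appending one symbol equalizes the energies. Deleting the worse half under maximum likelihood decoding gives (C2). Under a uniformly random rotation, each codeword satisfies (C3) with probability tending to one, by the law of large numbers. Fix a rotation for which at least half do, and delete the rest.

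Applied to a single pair, (C2) gives

$$\|x-x'\|^2\ge8nE-o(n)\qquad(x\ne x'). \tag{7}$$

Call $x'\ne X$ a *$\gamma$-rival* if $\langle S,x'\rangle\ge\langle S,X\rangle-n\gamma$. Let $N(\gamma)$ be the number of $\gamma$-rivals.

**Lemma 3.** *Let $(X,X',S)$ have any joint law with $X\ne X'$ in $\mathcal C$. Suppose that $\Pr\{\langle S,X-X'\rangle\le\epsilon n\}\to1$ for every $\epsilon>0$. Then $\mathsf D(S-X|X)\ge nE-o(n)$. The same holds along subsequences.*

*Proof.* Put $z=S-X$ and $u=(X'-X)/2$. We may assume that $\mathsf D(z|X)=O(n)$, so $\mathbb E\|z\|^2=O(n)$ by (5). By (C1),

$$\langle S,X-X'\rangle=2\big(\|u\|^2-\langle z,u\rangle\big).$$

Fix $\tau>1$. By the hypothesis and (7), $\langle\tau z,u\rangle\ge\|u\|^2$ with probability tending to one. On that event $X+\tau z$ is at least as close to $X'$ as to $X$. Data processing and (C2) give $\mathsf D(\tau z|X)\ge nE-o(n)$. By (4),

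$$\mathsf D(\tau z|X)\le\mathsf D(z|X)+\tfrac12(\tau^2-1)\mathbb E\|z\|^2 .$$

Let $\tau\downarrow1$. ∎

Conditioning on an event of probability $p$ costs divergence $\ln(1/p)$. Hence, for the actual channel, Lemma 3 gives

$$\Pr\{N(\gamma_n)\ge1\}\le e^{-nE+o(n)}\qquad\text{whenever }\gamma_n\to0. \tag{8}$$

Finite-rate quantization leaves a fixed margin $\gamma>0$. The next two lemmas, proved in the appendices, give two ways to handle it.

**Lemma 4.** *If $R<R_c$, there are $\gamma>0$ and an integer $L$, depending only on $(s,R)$, such that $\Pr\{N(\gamma)\ge L\}\le e^{-nE+o(n)}$.*

**Lemma 5.** *If $w_k>0$, there is $\gamma>0$ such that, for all large $n$,*

$$\Pr\big\{N(\gamma)\ge1,\ \ \|V_k\|^2\ge n\big(1+w_k^2(s-E)\big)\big\}\le e^{-nE}.$$

### 5.2 The Gaussian Multiple Relay Channel

The source sends a word of $\mathcal C$ and then stays silent for $O(\sqrt n)$ symbols. This extra time changes neither the rate nor the exponent.

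Let $\mathcal G$ be the event that every $V_j$, taken over the whole duration, has norm at most $A\sqrt n$. Choose $A$, depending only on $s$, so that $\Pr(\mathcal G^c)\le e^{-ns}$ for large $n$. Since $E\le s/4$, we may count $\mathcal G^c$ as an error. Inner products with codewords use the first $n$ symbols.

**Slots.** In a slot of length $\ell$, one relay sends one of $J$ points and the other relays are silent. Put $d=3A\sqrt n/\min g_{ij}$. A maximal packing argument gives $J$ points at mutual distance at least $d$ in the ball of radius $dJ^{1/\ell}$ in $\mathbb R^\ell$. Whatever the relay has received, the slot costs energy at most

$$d^2J^{2/\ell}=O(nJ^{2/\ell}). \tag{9}$$

On $\mathcal G$, every other receiving node $j$ identifies the point by minimum distance. It then subtracts the point and recovers $V_j$ exactly on that slot. The transmitting relay receives its own $V_j$ without interference.

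**The quantization stage.** Divide the first $n$ symbols into $B$ nearly equal blocks. Divide each block after the first into $T-2$ nearly equal slots, one per relay.

In its slot, relay $j$ sends the preceding block of $V_j$ to Euclidean accuracy $A\sqrt n/B$. It uses a net of the ball of radius $A\sqrt n$ with at most $(1+2B)^{\lceil n/B\rceil}$ points. By (9), for fixed $B$ the stage costs each relay energy $O(n)$, for every received sequence.

Let $\hat V_j$ be the quantized sequence, set to zero on the last block. Define

$$S_{\mathcal R}=\sum_{j\in\mathcal R}w_jV_j,\qquad \hat S=\sum_{j\in\mathcal R}w_j\hat V_j .$$

On $\mathcal G$, the relays and the destination all know $\hat S$ at time $n$.

For each relay, quantization changes the inner product with a codeword by at most $An\sqrt{s/B}$. By (C3), omitting the last block changes it by at most $An\sqrt{s/B}+o(n)$. Given any $\gamma>0$, we can therefore fix $B$ so that, on $\mathcal G$ and for large $n$,

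$$|\langle S_{\mathcal R}-\hat S,x\rangle|\le n\gamma/4\qquad\text{for all }x\in\mathcal C. \tag{10}$$

**The list stage.** Fix $L$. Each relay and the destination lists the $L$ codewords with the largest $\langle\hat S,x\rangle$, using a common rule for ties. Relay $j$ then sends the $L$ numbers $\langle V_j,x\rangle$, rounded to integers, in a slot of length $\lceil\sqrt n\rceil$.

On $\mathcal G$ these numbers are $O(n)$, and larger values are truncated. Thus $J=n^{O(1)}$, and the energy is again $O(n)$. On $\mathcal G$, the destination now knows $\langle S,x\rangle$ to within $T/2$ for every listed $x$.

## 6 The Reliability Function of the Gaussian SSMRSD Mesh Network

### 6.1 The Block Constraint

Let $R<R_c$. Take $\gamma$ and $L$ from Lemma 4, and run both stages. The destination chooses the listed word with the largest computed value. Suppose that

$$w_T\le\frac{\gamma}{4A\sqrt s}. \tag{11}$$

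Since $S=S_{\mathcal R}+w_TV_T$, (10) gives $|\langle S-\hat S,x\rangle|\le n\gamma/2$ on $\mathcal G$ for every codeword. On that event there are two ways to err.

- If $X$ is not listed, every listed word is a $\gamma$-rival. Hence $N(\gamma)\ge L$.
- If $X$ is listed but not chosen, then $N(T/n)\ge1$.

By Lemma 4 and (8), the error probability is at most $e^{-nE+o(n)}$. Every relay uses energy $O(n)$ for every received sequence. Condition (11) holds when $w_T=0$, so (2) and Theorem 1 complete the proof of the following.

**Theorem 2.** *Suppose that $w_T=0$ and $0<R<C$. There is a finite $P$ with*

$$E_{\rm b}(R,P)=E_\infty(R)$$

*if and only if $R<R_c$.*

### 6.2 The Average Constraint

Now let $0<R<C$, with $w_T$ arbitrary. Choose a relay $k$ with $w_k>0$. Take $\gamma$ from Lemma 5 and run the quantization stage.

In a slot of length $\lceil\sqrt n\rceil$, relay $k$ then sends one bit. It signals an *alarm* if its first $n$ observations satisfy

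$$\|V_k\|^2<n\big(1+w_k^2(s-E)\big).$$

Given any codeword, $\|V_k\|^2$ is a noncentral chi-square variable with mean $n(1+w_k^2s)$. This inequality therefore has exponentially small probability.

If there is no alarm, the relays stay silent and the destination maximizes $\langle\hat S+w_TV_T,x\rangle$ over $\mathcal C$. On $\mathcal G$, an error then requires the event of Lemma 5, by (10).

If there is an alarm, each relay sends its whole $V_j$ to Euclidean accuracy 1, in a slot of length $\lceil\sqrt n\rceil$. On $\mathcal G$, the destination learns every $\langle S,x\rangle$ to within $T\sqrt{ns}$ and chooses the largest computed value. An error requires $N(2T\sqrt{s/n})\ge1$, which is covered by (8).

In these last slots $J\le(1+2A\sqrt n)^n$, so by (9) the energy is at most $e^{O(\sqrt n\ln n)}=e^{o(n)}$. It is spent only on a true alarm or on $\mathcal G^c$, and both are exponentially unlikely. Its expectation tends to zero. The total expected energy is thus $O(n)$, and we obtain the following.

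**Theorem 3.** *For every $0<R<C$, with or without a direct link, there is a finite $P_0$, depending on $R$ and the network, such that*

$$E_{\rm a}(R,P)=E_\infty(R)\qquad\text{for all }P\ge P_0 .$$

*For $R_c\le R<C$ this value is $E_{\rm sp}(R)$, and it strictly exceeds $E_{\rm b}(R,P')$ for every finite $P'$.*

## 7 The Effect of the Direct Link and Relay Power

### 7.1 The Direct Link

A direct link matters under the block constraint because the relays must form their list without seeing $V_T$.

**Theorem 4.** *We have $E_{\rm b}(R,P)=E_\infty(R)$ for all sufficiently large $P$ in each of these cases:*

1. *$0<R<R_c$ and $w_T\le\epsilon$, where $\epsilon>0$ depends only on $(s,R)$;*
2. *$0<R<R_0$, where $R_0>0$ depends on the network.*

*Proof.* The first case was proved in Section 6.1, with $\epsilon$ given by (11).

For the second, put $\omega=1-w_T^2>0$ and $\gamma=\omega s/128$. By (7), distinct codewords have inner product at most $n(s-4E)+o(n)$. Suppose that, on $\mathcal G$, there are $L$ codewords with $\langle S_{\mathcal R},x\rangle\ge n\omega s/8$. The Cauchy–Schwarz inequality, applied to their mean, gives

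$$\omega s/8\le TA\sqrt{s/L+s-4E}+o(1).$$

Since $E\to s/4$ as $R\downarrow0$, this is false for large $L$ and small $R$. Run both stages with such an $L$. By (10), on $\mathcal G$ the list contains every $x$ with $\langle S_{\mathcal R},x\rangle\ge n\omega s/4$.

The destination scores listed words by their computed values, and other words by $\langle\hat S+w_TV_T,x\rangle$. It chooses the highest score. On $\mathcal G$, an error between two listed words is covered by (8). Any other error requires a $\gamma$-rival $x'$ of the transmitted word $x$ with

$$\min\{\langle S_{\mathcal R},x\rangle,\langle S_{\mathcal R},x'\rangle\}<n\omega s/4 . \tag{12}$$

Where $x'$ is a $\gamma$-rival, the density of $V$ under input $x$ is at most $e^{n\gamma/2-\|x-x'\|^2/8}$ times its density under input $(x+x')/2$. There are two cases.

- If $\langle x,x'\rangle\le-ns/4$, then $\|x-x'\|^2/8\ge nE+ns/16$.
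- Otherwise, under the midpoint input, both inner products in (12) are Gaussian with mean at least $3n\omega s/8$ and variance $n\omega s$. So (12) has probability at most $2e^{-n\omega s/128}$.

Using (7) in the second case and summing over $x'$, we bound the probability of these errors by

$$\exp\big(n[R+\gamma/2-\omega s/128-E]+o(n)\big).$$

This is at most $e^{-nE+o(n)}$ when $R\le\omega s/256$. ∎

### 7.2 The Required Relay Power

No single finite power works for all rates below $R_c$. Suppose that $E_{\rm b}(R,P)=E_\infty(R)$ with $R<R_c$. Theorem 1 and (3) give

$$E_{\rm sp}(R+\Delta)\ge E_c+R_c-R,$$

so $R+\Delta<R_c$. The slope of $E_{\rm sp}$ is at most $-1$ below $R_c$, and equals $-1$ at $R_c$. Hence, as $R\uparrow R_c$,

$$\Delta\le E_{\rm sp}(R)-E_c-(R_c-R)=O\big((R_c-R)^2\big).$$

For a fixed network, $P$ must therefore grow at least as $(R_c-R)^{-1}$. With a direct link, it must grow at least as $(R_c-R)^{-2}$.

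Similarly, Proposition 1 with $a=1$ applies to the true network under the average constraint. It shows that the power in Theorem 3 must diverge as $R\uparrow C$.

## 8 Conclusions

We studied when a Gaussian SSMRSD mesh network with finite relay power is as reliable as full cooperation. Under the assumptions of Section 2 and an average relay constraint, this is possible at every rate in $(0,C)$. Under a block constraint it is impossible on $[R_c,C)$. Without a direct link it is possible throughout $(0,R_c)$, so the critical rate is the exact boundary.

For a fixed direct link, we have not determined exactly which rates below $R_c$ admit finite block power. We also do not claim that the orders in Theorem 1 are tight. Finally, Lemmas 4 and 5 are proved by contradiction, so the powers they yield are finite but not explicit.

## Appendix A: Proof of Lemma 4

By (3), $E>E_c$. Let $W_x$ be the $\mathcal N(x,I)$ density. For distinct codewords, put

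$$\mu(x,x',y)=\frac{\sqrt{W_x(y)W_{x'}(y)}}{|\mathcal C|\,\Sigma},\qquad \Sigma=\frac1{|\mathcal C|}\sum_{x\ne x'}e^{-\|x-x'\|^2/8}.$$

Then $\mu$ is a probability law for $(X,X',S)$. Under it, $\tilde Z=S-(X+X')/2$ is standard Gaussian and independent of $(X,X')$.

**Step 1.** We claim that no subsequence admits laws $\nu$ with both of these properties:

- **(i)** $\nu\le e^{o(n)}\mu$ pointwise.
- **(ii)** Given $S=y$, the pair $(X,X')$ consists of two independent draws from a distribution $p_y$, conditioned to be distinct, and $\sup_{x,y}p_y(x)\to0$.

Suppose otherwise, and work under $\nu$. By (i), the conditional densities of $S$ are bounded for each $n$, and $\mathsf D(\tilde Z|X,X')=o(n)$. By (4) and (5),

$$\mathbb E\|\tilde Z\|^2=n+o(n),\qquad \sigma(S|X,X')\to1,\qquad \mathbb E|\langle\tilde Z,X\rangle|+\mathbb E|\langle\tilde Z,X'\rangle|=o(n). \tag{13}$$

Pass to a subsequence on which $\mathbb E\|X-X'\|^2/(8n)\to b$. By (7) and (C1), $0<b\le s/2$. Put $a=1-2b/s$, so that $v(a)=1+2ab$.

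By (ii), the law of $X'$ given $(S,X)$ is within $o(1)$ of $p_S$ in total variation. Likewise, the law of the pair given $S$ is within $o(1)$ of $p_S\times p_S$. Since codewords have squared norm $ns$,

$$\mathbb E\big\|X'-\mathbb E[X'|S,X]\big\|^2=\tfrac12\mathbb E\|X-X'\|^2+o(n)=4nb+o(n).$$

Let $H=\mathbb E[\tilde Z|S,X]$. Then $\mathbb E\|\tilde Z-H\|^2=nb+o(n)$, and hence

$$\mathbb E\|H\|^2=n(1-b)+o(n). \tag{14}$$

We first bound $b$. By (C1) and (13),

$$\mathbb E\|S-aX\|^2=nv(a)+o(n),\qquad \mathbb E\langle H,S-aX\rangle=\mathbb E\langle\tilde Z,S-aX\rangle=n+o(n).$$

The Cauchy–Schwarz inequality gives $(1-b)v(a)\ge1$. But

$$(1-b)v(a)-1=b\,(2a-v(a)).$$

Therefore $a\ge a_c$, that is, $b\le b_c:=(1-a_c)s/2$. At $a_c$, the same identity gives $1-b_c=1/v(a_c)=1/(2a_c)$. So $b_c<1/2$ and $E_c=b_c+\frac12\ln(1-b_c)$. The function $b+\frac12\ln(1-b)$ increases on $[0,1/2]$, whence

$$b+\tfrac12\ln(1-b)\le E_c. \tag{15}$$

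We next bound the entropy of $S$ given $X$. Let $K$ be its Knothe map. Since $K$ is a function of $(S,X)$, we have $\mathbb E\langle\tilde Z,K\rangle=\mathbb E\langle H,K\rangle$. Gaussian maximum entropy and (14) give

$$\sigma^2(S+tK|X,X')\le\tfrac1n\mathbb E\|\tilde Z+tK\|^2\le1+2t\sqrt{1-b}+t^2+o(1).$$

By Lemma 1 and (13), the left side is at least $(1-o(1))(1+2t/\sigma(S|X))$. Letting $n\to\infty$ and then $t\downarrow0$ gives

$$1/\sigma(S|X)\le\sqrt{1-b}+o(1).$$

Also $\mathbb E\|S-X\|^2=n(1+2b)+o(n)$. So (4) and (15) yield $\mathsf D(S-X|X)\le nE_c+o(n)$.

On the other hand, $\langle S,X-X'\rangle=\langle\tilde Z,X-X'\rangle$ is $o(n)$ in probability, by (13). Lemma 3 then gives $E\le E_c$, a contradiction. This proves the claim.

**Step 2.** We show that

$$\Sigma\le e^{-nE+o(n)}. \tag{16}$$

This says that the union bound is exponentially tight. A statement of this type appears in [14, Propositions 2 and 3]. We include a proof for the range we need.

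Under $\mu$, the pair has the form in (ii) with $p_y(x)\propto\sqrt{W_x(y)}$. For large $n$, the event $\max_xp_S(x)\le1/n$ has probability at most $1/2$. Otherwise, conditioning on it would contradict Step 1.

If $p=\max_xp_y(x)>1/n$, the conditional probability that $X$ is the most likely codeword is

$$\frac{p(1-p)}{1-\sum_xp_y(x)^2}\ge\frac p{1+p}\ge\frac1{2n}.$$

So $X$ is the most likely codeword with $\mu$-probability at least $1/(4n)$.

Given the pair, $\ln(W_X(S)/W_{X'}(S))$ is a centred Gaussian with variance at most $4ns$. For large $n$, it exceeds $n^{2/3}$ with probability less than $1/(8n)$. Thus, with probability at least $1/(8n)$, the word $X$ is most likely and $W_X(S)\le e^{n^{2/3}}W_{X'}(S)$. By (C2),

$$\frac1{8n}\le\frac{e^{n^{2/3}/2}}{|\mathcal C|\,\Sigma}\sum_{x'}\int_{\{x'\text{ is not most likely}\}}W_{x'}(y)\,dy\le\frac{e^{-nE+o(n)}}\Sigma .$$

This proves (16).

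**Step 3.** In the actual channel, let $\pi(\gamma,L)$ be the probability that $X$ is the most likely codeword and $N(\gamma)\ge L$. By (C2), it suffices to find $\gamma,L$ with $\pi(\gamma,L)\le e^{-nE}$ for all large $n$.

If there are none, then $\pi:=\pi(\gamma_n,L_n)>e^{-nE}$ along a subsequence with $\gamma_n\to0$ and $L_n\to\infty$. Define

$$W_*(y)=\max_xW_x(y),\qquad\mathcal L_y=\{x:W_x(y)\ge e^{-n\gamma_n}W_*(y)\}.$$

Let $S$ have density $W_*(y)\mathbf 1\{|\mathcal L_y|>L_n\}/(|\mathcal C|\pi)$, which integrates to one by the definition of $\pi$. Let $(X,X')$ be a uniform pair of distinct elements of $\mathcal L_S$.

The resulting law $\nu$ satisfies (ii). By (16), it also satisfies

$$\nu\le e^{n\gamma_n}\frac\Sigma\pi\,\mu\le e^{o(n)}\mu .$$

This contradicts Step 1. ∎

## Appendix B: Proof of Lemma 5

Suppose that the lemma fails. Then its event has probability greater than $e^{-nE}$ along a subsequence with $\gamma_n\to0$. Condition on that event, and let $X'$ be the first $\gamma_n$-rival in a fixed ordering.

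Write $V_k=w_kS+\sqrt{1-w_k^2}\,Z^\perp$. Before conditioning, $Z^\perp$ is standard Gaussian and independent of $(X,S)$. The chain rule for divergence gives

$$\mathsf D(S-X|X)+\mathsf D(Z^\perp|X,S)\le nE .$$

By Lemma 3, the first term is $nE+o(n)$, so the second is $o(n)$. By (4) and (5), we may pass to a subsequence on which

$$\tfrac1n\mathbb E\|S\|^2\to q,\qquad\tfrac1n\mathbb E\langle S,X\rangle\to p,\qquad\sigma^2(S|X)\to m\in(0,\infty).$$

Applying (5) to $Z^\perp$ gives $\frac1n\mathbb E\|V_k\|^2\to w_k^2q+1-w_k^2$. The conditioning event therefore forces

$$q\ge1+s-E. \tag{17}$$

For $\tau>0$ and $\eta\ge0$, put $S'=\tau S+\sqrt\eta\,G$, where $G$ is an independent standard Gaussian. The triple $(X,X',S')$ satisfies the hypothesis of Lemma 3, because $\langle G,X-X'\rangle$ has variance $O(n)$. The conditional entropy power inequality gives

$$\sigma^2(S'|X)\ge\tau^2\sigma^2(S|X)+\eta .$$

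Lemma 3 and (4) now imply

$$2E\le f(\tau,\eta):=\tau^2q+\eta-2\tau p+s-1-\ln(\tau^2m+\eta),$$

with equality at $(\tau,\eta)=(1,0)$. At this minimum, $\partial_\tau f=0$ and $\partial_\eta f\ge0$. These conditions say that $p=q-1$ and $m\ge1$. Using (17),

$$2E=f(1,0)=1+s-q-\ln m\le1+s-q\le E .$$

This contradicts $E>0$. ∎
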